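# The Bit Complexity of Canonical Angles and the Limits of Compressed Subspace Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiao, Li and Gu showed that random projection to dimension $n=O(\varepsilon^{-2}(d+\log(1/\delta)))$ preserves the canonical angles between two $d$-dimensional subspaces. We ask whether any other compression method, linear or not, can do better. We prove that estimating even one canonical angle to relative error $\varepsilon$, with failure probability $\delta$ and down to resolution $\tau$, takes
$$\Theta\big(\varepsilon^{-2}\,d\,(d+\log(1/\delta))\log(1/\tau)\big)$$
bits. Quantized random projection is therefore optimal in all four parameters. We also determine the cost of estimating the average of a continuous function of the angles. Up to a logarithmic factor it is $d^{2-2/p}$, where $p$ is the least degree of a polynomial in $\cos^2\theta$ that approximates the function to the required accuracy. As applications, we classify the standard subspace distances by their cost in bits and obtain nearly quadratic lower bounds for arbitrary sketches of the trace norm.

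## 1 Introduction

High-dimensional data such as face images and motion trajectories are often modeled by a union of low-dimensional subspaces. Clustering, detection and visualization under this model depend on the relative positions of the subspaces. Compressed Subspace Learning (CSL), proposed by Jiao, Li and Gu (2019), carries out these tasks after a random projection.

This raises a basic question: how much must be retained about a subspace if it is to be compared with another one later? A projected subspace still takes at least about $d^2$ numbers to describe, whereas the comparison produces only $d$ angles, or a single distance. A different encoding might be far shorter. This paper determines when it can be.

### 1.1 Random Projection and Its Cost

The basis of CSL is the Canonical Angle Preserving (CAP) property. Put
$$n_*=\varepsilon^{-2}\big(d+\log(1/\delta)\big).$$
Jiao, Li and Gu (2019, Theorem 2) prove that, with probability $1-\delta$, a Gaussian matrix with $Cn_*$ rows preserves every canonical angle of a fixed pair of $d$-dimensional subspaces within a factor $1\pm\varepsilon$.

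They also observe that the target dimension cannot be below $d$. That observation applies only if the compressed object is again a $d$-dimensional subspace. To compare arbitrary encodings, we count bits.

### 1.2 Canonical Angles and Subspace Distances

Every rotation-invariant subspace distance is a function of the canonical angles, so CAP preserves the standard distances at one common cost. For some distances this is wasteful. The projection Frobenius-norm distance is Euclidean, and a constant number of measurements estimates it. The question is whether similar savings exist for the geodesic distance or for an individual angle.

### 1.3 Contributions

We show that no saving is possible for any individual angle (Theorem 1). For averages over the angles, the possible saving is governed by best polynomial approximation (Theorem 2).

Both lower bounds come from one estimate, Proposition 1. Suppose two random subspaces share a single hidden pair of correlated directions, and one subspace is compressed. Then the acceptance probability of every test is nearly a low-degree polynomial in the squared correlation.

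### 1.4 Organization and Notations

Section 2 gives definitions and standard tools, and Section 3 states the results. Section 4 proves Proposition 1. Sections 5 and 6 prove the lower bounds, Section 7 gives applications, and Section 8 concludes. The matching encodings are in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. The standard Gaussian measure is $\gamma$, and $\|f\|_r$ is the $L^r(\gamma)$ norm. Positive constants $c,C$ may change from line to line.

## 2 Preliminary

Let $\mathcal X_1,\mathcal X_2\subset\mathbb R^N$ be $d$-dimensional, with orthonormal bases $U_1,U_2$ and orthogonal projections $P_1,P_2$. Their canonical angles $\theta_1\le\dots\le\theta_d$ are defined by $\cos\theta_k=\sigma_k(U_1^{\rm T}U_2)$. The nonzero eigenvalues of $P_1-P_2$ are the nonzero numbers $\pm\sin\theta_k$.

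**Definition 1.** In an $m$-bit *one-way scheme*, an encoder maps $\mathcal X_1$ to a string of $m$ bits. A decoder receives this string together with $\mathcal X_2$ itself. In an $m$-bit *sketch*, both subspaces are encoded separately and the decoder receives only the two strings. Encoders and decoders are arbitrary measurable maps, and may use shared and private randomness.

A scheme *$(\varepsilon,\delta,\tau)$-estimates* a quantity $Q$ if, for every pair with $Q\ge\tau$, its output lies in $[(1-\varepsilon)Q,(1+\varepsilon)Q]$ with probability at least $1-\delta$.

Our lower bounds hold for one-way schemes and our upper bounds are sketches, so both apply to both models.

Let $\sigma$ be the uniform measure on orthogonal projections of rank $h$ in $\mathbb R^n$, where $n\ge4$. We use the Frobenius metric on this set.

**Lemma 1.** The following hold with universal constants.

1. Every probability measure $\nu$ has a coupling $(P,Q)$ with $\sigma$ such that $\mathbb E\|P-Q\|_F^2\le C\,\mathrm{KL}(\nu\|\sigma)/n$.
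2. If $\phi$ is $\ell$-Lipschitz, then $\mathbb E_\sigma\exp\big(cn(\phi-\mathbb E_\sigma\phi)^2/\ell^2\big)\le2$.
3. If $\phi$ is a quadratic form in the entries of $P-\mathbb E_\sigma P$ whose coefficient matrix has Frobenius norm at most $1$, then $\mathbb E_\sigma\exp(cn|\phi-\mathbb E_\sigma\phi|)\le2$.

Parts 1 and 2 hold on $SO(n)$, whose Ricci curvature is $(n-2)/4$ (Otto and Villani, 2000; Meckes, 2019). They pass to $\sigma$ through the 2-Lipschitz map $O\mapsto OP_0O^{\rm T}$. Part 3 follows from part 2 and the Hanson–Wright inequality of Adamczak (2015).

Let $T_sf(y)=\mathbb Ef(sy+\sqrt{1-s^2}\,g)$, where $g\sim\gamma$. If $f$ is integrable against all polynomials, let $f^{(k)}$ be its Hermite component of degree $k$. Then $(T_sf)^{(k)}=s^kf^{(k)}$. The next lemma states Gaussian hypercontractivity and entropy decay in the forms we need (Bakry, Gentil and Ledoux, 2014).

**Lemma 2.**

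1. $\|f^{(k)}\|_2\le3^{k/2}\|f\|_{4/3}\le3^{k/2}\|f\|_1^{1/2}\|f\|_2^{1/2}$.
2. If $a\sim\gamma$ and $y=\rho a+\sqrt{1-\rho^2}\,g$, with $g\sim\gamma$ independent of $(V,a)$, then $I(V;y)\le\rho^2I(V;a)$.

Finally, the singular values of a standard Gaussian $a\times b$ matrix with $a\ge b$ lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010).

## 3 Bit Complexity of Subspace Structure

### 3.1 Main Results

**Theorem 1.** There are universal constants $c,C$ such that the following holds for $d\ge4$, $0<\varepsilon\le c$, $0<\delta\le1/4$ and $0<\tau\le1/2$.

(a) Let $N\ge Cn_*\log(1/\tau)$ and $1\le k\le d$. Every one-way scheme that $(\varepsilon,\delta,\tau)$-estimates $\theta_k$ uses at least $c\,n_*d\log(1/\tau)$ bits.

(b) For every $N$, there is a sketch of $Cn_*d\log(1/\tau)$ bits that, with probability $1-\delta$, estimates all angles $\theta_k\ge\tau$ within a factor $1\pm\varepsilon$.

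*Proof.* See Section 5 for (a) and Appendix A for (b). ∎

The projected basis in CAP has order $n_*d$ entries. Theorem 1 says that order $\log(1/\tau)$ bits per entry are necessary and sufficient, and that one angle costs as much as all of them.

For a continuous $\varphi:[0,1]\to\mathbb R$, define
$$\Psi_\varphi=\frac1d\sum_{k=1}^d\varphi(\cos^2\theta_k),\qquad E_p(\varphi)=\min_{\deg q\le p}\ \max_{x\in[0,1]}|\varphi(x)-q(x)|.$$

**Theorem 2.** Fix $\varphi$, an integer $p\ge1$ and $\varepsilon>0$. Consider estimating $\Psi_\varphi$ to additive error $\varepsilon$ with probability at least $3/4$. The following hold for $d\ge C$, with $c,C$ depending only on $\varphi,p,\varepsilon$.

(a) If $p\ge2$, $\varepsilon<E_{p-1}(\varphi)$ and $N\ge Cd$, every one-way scheme uses at least $c\,d^{2-2/p}$ bits.

(b) If $\varepsilon>E_p(\varphi)$, a sketch of $Cd^{2-2/p}\log d$ bits suffices for every $N$.

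*Proof.* See Section 6 for (a) and Appendix B for (b). ∎

As $\varepsilon$ decreases, the exponent of $d$ therefore climbs the staircase $0,\,1,\,4/3,\,3/2,\dots$ Its jumps occur exactly at the approximation errors $E_p(\varphi)$.

### 3.2 Related Works

The closest lower bounds concern matrix norms. For *linear* sketches, Li and Woodruff (2016a) prove that the operator norm of a $(d/\varepsilon^2)\times d$ matrix requires $\Omega(d^2/\varepsilon^2)$ measurements. They also prove that the Schatten $\alpha$-norm of an $N\times N$ matrix requires $\Omega(N^{2-4/\alpha})$. Gribelyuk et al. (2025) transfer such bounds to integer linear sketches, which are closely tied to turnstile streaming. Bounds for linear sketches do not constrain an encoder that sees its whole input and may compute anything from it.

For unrestricted encoders at constant accuracy, the earlier bounds we know of for these norms are at most about linear in $N$. Andoni, Krauthgamer and Razenshteyn (2015) obtain $\Omega(\sqrt N/\log N)$ for the trace norm. Li and Woodruff (2016b) obtain $N^{1-g(\varepsilon)}$, with $g(\varepsilon)\to0$, when $\alpha$ is not an even integer. Corollary 2 raises this limiting exponent from $1$ to the optimal value $2$.

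Quadratic communication bounds are known for subspace intersection over finite fields (Sherstov and Storozhenko, 2024) and for finding an approximate null vector (Dagan, Kur and Shamir, 2019). They allow interaction, and so cannot yield Theorem 1: with interaction, power iteration estimates $\cos\theta_1$ to constant accuracy using $d\,\mathrm{polylog}\,d$ bits. Avron et al. (2013) study dimension reduction for canonical correlations, with a lower bound for relative error in the cosines. The analogue of Theorem 1 for Euclidean distances between vectors is due to Jayram and Woodruff (2013).

Our proofs borrow several ideas:

- harmonic analysis of averages over a random subspace, from Klartag and Regev (2011);
- stacking instances at geometric scales, as in Kane, Nelson and Woodruff (2010);
- entropy contraction for correlation testing, as in Hadar et al. (2019);
- priors with matching moments, from Lepski, Nemirovski and Spokoiny (1999);
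- coarse randomized rounding, as in Alon and Klartag (2017);
- the cycle estimator of Li, Nguyen and Woodruff (2014), in the form of Braverman et al. (2018).

The new ingredients are Proposition 1 and its application to one angle at a time in Section 6.

## 4 A Hidden Pair of Directions: A Framework

### 4.1 Description of the Framework

Let $n\ge\max\{2h,4\}$ and $K=n/h$. Let $F$ be a probability density with respect to $\sigma$. It will represent the decoder's knowledge of the first subspace. Draw $P\sim F\sigma$ and set
$$x=\sqrt K\,Pg_0,\qquad y=\rho x+\sqrt{1-\rho^2}\,g_1,\qquad B=[y,g_2,\dots,g_h]\,O.\tag{1}$$
Here $0\le\rho<1$, the $g_i$ are standard Gaussian vectors in $\mathbb R^n$, and $O$ is a uniform $h\times h$ orthogonal matrix, all independent. The second subspace is the column space of $B$.

Put $W=KP-I$, so that $\|W\|\le K$ and $\mathbb E_\sigma W=0$. Given $P$, the vector $y$ is Gaussian with covariance $I+\rho^2W$. Let $f_\rho$ be the unconditional density of $y$ with respect to $\gamma$. It is an even function, and
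$$T_sf_\rho=f_{s\rho},\qquad f_\rho^{(2j)}=\rho^{2j}q_j.$$
Here $q_j=\sum_H\mathbb E[H(x)]\,H$, summed over the orthonormal Hermite polynomials of degree $2j$. It does not depend on $\rho$, and $q_0=1$.

Define $\mathcal Rf(B)=\mathbb E_vf(Bv)$, where $v$ is a uniform unit vector in $\mathbb R^h$. The density of $B$ with respect to $\gamma$ is $\mathcal Rf_\rho$. The operator $\mathcal R$ is a contraction in $L^1$. For standard Gaussian $B$, the vectors $Bv$ and $Bv'$ have correlation $\langle v,v'\rangle$. Hence
$$\|\mathcal Rf\|_2^2=\sum_j\lambda_j\|f^{(2j)}\|_2^2,\qquad \lambda_j=\mathbb E\langle v,v'\rangle^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{h+2i}\le\Big(\frac jh\Big)^j.\tag{2}$$
The sequence $\lambda_j$ is nonincreasing.

**Proposition 1.** Fix $\Lambda\ge2$ and an integer $p\ge0$. There are constants $c,C$, depending only on $\Lambda$ and $p$, such that if
$$F\le e^{\mu nh},\qquad 1/h\le\mu\le c,\qquad\rho^2\le\min\{\Lambda/K,\ 1-1/\Lambda\},$$
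then
$$\Big\|\mathcal Rf_\rho-\sum_{j=0}^p\rho^{2j}\,\mathcal Rq_j\Big\|_1\le C\mu^{(p+1)/2}.$$

We first control the Hermite components of degree up to a small multiple of $h$. Higher degrees are handled by truncating $f_\rho$.

### 4.2 A Bound for Weak Correlation

**Lemma 3.** There are universal $c,C$ such that, if $F\le e^b$ and $\zeta:=t^4K^2\le c$, then
$$\|f_t\|_2^2\le C\exp(C\zeta b/n).$$

*Proof.* Let $A,A'$ be symmetric matrices of norm less than $1$. The densities of $\mathcal N(0,I+A)$ and $\mathcal N(0,I+A')$ with respect to $\gamma$ have inner product $\det(I-AA')^{-1/2}$. Thus, for independent $P,P'\sim F\sigma$,
$$\|f_t\|_2^2=\mathbb E\,e^{\psi(P,P')},\qquad \psi(P,P')=\sum_{k\ge1}\frac{t^{4k}}{2k}\operatorname{tr}(WW')^k.\tag{3}$$

*Regularity of $\psi$.* Assume $\zeta\le1/2$. Changing $P$ to $Q$ one factor at a time changes $\operatorname{tr}(WW')^k$ by at most $kK^{2k}\sqrt n\,\|P-Q\|_F$. So $\psi$ is $\zeta\sqrt n$-Lipschitz in each argument.

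Telescoping in both arguments gives $k^2$ traces, each at most $K^{2k}\|P-Q\|_F\|P'-Q'\|_F$ in absolute value. Therefore
$$|\psi(P,P')-\psi(Q,P')-\psi(P,Q')+\psi(Q,Q')|\le2\zeta\|P-Q\|_F\|P'-Q'\|_F.\tag{4}$$

*The mean of $\psi$.* By rotation invariance, integrating either argument of $\psi$ against $\sigma$ gives the same constant $\bar\psi$.

When $F\equiv1$, the vector $x$ has the law of $\sqrt{1+w}\,g$, where $w=W_{11}$ is independent of $g\sim\gamma$. Indeed, both vectors are rotation invariant and their lengths have the same law. The variable $w$ is centered and $K$-Lipschitz. Let $w'$ be an independent copy. Computing $\|f_t\|_2^2$ from this representation, and using Jensen's inequality and Lemma 1(2), gives
$$e^{\bar\psi}\le\mathbb E(1-t^4ww')^{-n/2}\le\mathbb E\,e^{nt^4(w^2+w'^2)/2}\le4.$$

*A coupling argument.* Return to general $F$. Let $\pi$ have density proportional to $e^\psi$ with respect to $F\sigma\otimes F\sigma$, and let $\Delta=\mathrm{KL}(\pi\|F\sigma\otimes F\sigma)$. By (3),
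$$\log\|f_t\|_2^2=\mathbb E_\pi\psi-\Delta.$$
For $(P,P')\sim\pi$ we have $I(P;P')\le\Delta$. Each marginal has relative entropy at most $\Delta+b$ with respect to $\sigma$.

By Lemma 1(1), there is a Markov chain $Q-P-P'-Q'$ in which $Q$ and $Q'$ each have law $\sigma$, and
$$\mathbb E\|P-Q\|_F^2,\quad\mathbb E\|P'-Q'\|_F^2\ \le\ C(\Delta+b)/n.$$
The conditional law of $Q$ given $P'$ has average relative entropy $I(Q;P')\le\Delta$ with respect to $\sigma$. Applying Lemma 1(1) conditionally, together with the Lipschitz bound, gives
$$|\mathbb E\psi(Q,P')-\bar\psi|\le C\zeta\sqrt\Delta.$$
The same bound holds for $\psi(P,Q')$ and $\psi(Q,Q')$. Now (4) and the Cauchy–Schwarz inequality yield
$$\log\|f_t\|_2^2\le\bar\psi+C\zeta\sqrt\Delta+C\zeta(\Delta+b)/n-\Delta.$$
For small $\zeta$, the terms involving $\Delta$ sum to at most a constant. ∎

### 4.3 Rare Sets Remain Rare

**Lemma 4.** Let $F\le e^{\mu nh}$ with $0<\mu\le1$, and let $\rho$ be as in Proposition 1. For every measurable $E\subset\mathbb R^n$,
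$$\mathbb P(y\in E)\le Ce^{2\sqrt\mu\,h}\,\gamma(E)^{c},$$
where $c$ depends only on $\Lambda$.

*Proof.* Let $k=\lceil\sqrt\mu\,n\rceil\le n$. Draw $P\sim\sigma$, and let $Y$ have $k$ conditionally independent columns with law $\mathcal N(0,I+\rho^2W)$. By Jensen's inequality and the bound on $F$,
$$\mathbb P(y\in E)^k\le e^{\mu nh}\,\mathbb P(Y\in E^k).\tag{5}$$

Let $W_k$ be the upper left $k\times k$ block of $W$. For any $n\times k$ matrix $\Xi$, polar decomposition and rotation invariance show that $\operatorname{tr}(\Xi^{\rm T}W\Xi)$ and $\operatorname{tr}(\Xi W_k\Xi^{\rm T})$ have the same law. Comparing characteristic functions, $Y$ has the law of a matrix with $n$ conditionally independent *rows* from $\mathcal N(0,I+\rho^2W_k)$.

Each eigenvalue $a$ of $\rho^2W_k$ lies in $[-1+1/\Lambda,\Lambda]$. For $0<\kappa\le1/(2\Lambda)$,
$$\int\Big(\frac{d\mathcal N(0,1+a)}{d\gamma}\Big)^{1+\kappa}d\gamma=(1+a)^{-\kappa/2}(1-\kappa a)^{-1/2}\le e^{\kappa\Lambda a^2}.$$
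The inequality uses $-\log(1+a)\le-a+\Lambda a^2$ and $-\log(1-\kappa a)\le\kappa a+\kappa^2a^2$. By convexity, the density $L$ of $Y$ satisfies
$$\int L^{1+\kappa}d\gamma\le\mathbb E\exp\big(\kappa\Lambda^3n\|W_k\|_F^2/K^2\big).$$

Every entry of $W$ has second moment at most $2/h$. This follows from $P_{11}\sim\mathrm{Beta}(h/2,(n-h)/2)$ and $\sum_jP_{1j}^2=P_{11}$. Hence $\|W_k\|_F$ is a $K$-Lipschitz function with squared mean at most $2k^2/h$.

Choose $\kappa=c/\Lambda^3$. By Lemma 1(2), the last expectation is at most $2e^{k^2/K}$. Hölder's inequality then gives
$$\mathbb P(Y\in E^k)\le2e^{k^2/K}\gamma(E)^{k\kappa/2}.$$
Insert this in (5) and take $k$-th roots. The claim follows because $\mu nh/k+k/K\le2\sqrt\mu\,h+1$. ∎

### 4.4 Proof of Proposition 1

Constants may depend on $\Lambda$ and $p$. For a level $\ell$ chosen below, write
$$f_\rho=u+e,\qquad u=f_\rho\mathbf 1\{f_\rho\le\exp(\ell)\}.$$
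Both parts are even and lie between $0$ and $f_\rho$. Since $T_s$ preserves positivity, Lemma 3 gives, for $s^4\le c$,
$$\|T_su\|_2^2,\quad\|T_se\|_2^2\ \le\ C\exp(Cs^4\mu h).\tag{6}$$

For $j\ge1$, take $s^4=cj/(j+\mu h)$ in the inequality $s^{4j}\|u^{(2j)}\|_2^2\le\|T_su\|_2^2$. Together with (2), this gives
$$\lambda_j\|u^{(2j)}\|_2^2\le\big(C_1(\mu+j/h)\big)^j,\tag{7}$$
where $C_1\ge1$ does not depend on $\ell$. Set $\ell=\lfloor h/(8C_1)\rfloor$ and require $\mu\le1/(8C_1)$. Since $h\ge1/\mu$, we have $\ell\ge h/(16C_1)$.

*Degrees $p<j\le\ell$.* The base in (7) is at most $1/4$. It is also at most $2C_1j\mu$, because $\mu\ge1/h$. These terms therefore sum to at most
$$\sum_{j>p}(2C_1j\mu)^{p+1}4^{-(j-p-1)}\le C\mu^{p+1}.$$

*Degrees $j>\ell$.* These terms sum to at most $\lambda_\ell\|u\|_2^2\le8^{-\ell}\exp(\ell)\le\exp(-\ell)$.

*The truncated part.* The set $\{f_\rho>\exp(\ell)\}$ has Gaussian measure at most $\exp(-\ell)$. For sufficiently small $\mu$, Lemma 4 gives $\|e\|_1\le C\exp(-ch)$. With $s^4=c/h$, (6) gives $\|T_se\|_2\le C$. Applying Lemma 2(1) to $T_se$, we obtain
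$$\|e^{(2j)}\|_2\le Ch^{j/2}\exp(-ch),\qquad j\le p.$$

Finally,
$$f_\rho-\sum_{j\le p}f_\rho^{(2j)}=\sum_{j>p}u^{(2j)}+e-\sum_{j\le p}e^{(2j)}.$$
Apply $\mathcal R$. Bound the first and last terms in $L^2$ using (2), and the middle term in $L^1$. The total is at most $C\mu^{(p+1)/2}+Ch^{p/2}\exp(-ch)$. The second summand is absorbed in the first because $\mu\ge1/h$. ∎

## 5 The Proof of Theorem 1(a)

Put $h=\lfloor d/4\rfloor$, $J=\lfloor\log_2(1/\tau)\rfloor$ and $\rho_0=300\varepsilon\le1/2$. For $h$-dimensional subspaces $\mathcal S,\mathcal T\subset\mathbb R^n$, let $z$ denote the cosine of their smallest canonical angle.

### 5.1 Reducing to a Correlation Test

**Lemma 5.** Suppose an $m$-bit one-way scheme $(\varepsilon,\delta,\tau)$-estimates $\theta_k$, and $N\ge J(n+2h)+4d$. Let $A$ be a standard Gaussian $n\times h$ matrix with column space $\mathcal S$. Then there are a random variable $V$ with $I(V;A)\le m/J$ and a test based on $(V,\mathcal T)$ with the following property.

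Whenever $\mathcal T$ is generated from $A$ and fresh randomness, the test accepts with probability at least $\mathbb P(z\ge\rho_0/2)-\delta$ and rejects with probability at least $\mathbb P(z\le\rho_0/4)-\delta$.

*Proof.* Choose orthonormal bases $U_{\mathcal S},U_{\mathcal T}$. Define two $(n+2h)\times2h$ matrices with orthonormal columns:
$$\mathsf A(\mathcal S)=\begin{pmatrix}U_{\mathcal S}&0\\0&I\\0&0\end{pmatrix},\qquad\mathsf B(\mathcal T)=\begin{pmatrix}0&U_{\mathcal T}\\0&0\\I&0\end{pmatrix}.$$
Take independent copies $A_1,\dots,A_J$ of $A$, with column spaces $\mathcal S_j$. Put $\mathsf A_j=\mathsf A(\mathcal S_j)$ and $w_j=2^{-(j+1)/2}$. For $1\le i\le J$, form two vertical stacks of $J+3$ blocks each:
$$\begin{aligned}U_1&=[\,w_0I;\ w_1\mathsf A_1;\ \dots;\ w_J\mathsf A_J;\ w_JI;\ 0\,],\\U_2&=[\,w_0I;\ w_1\mathsf A_1;\ \dots;\ w_{i-1}\mathsf A_{i-1};\ w_i\mathsf B(\mathcal T);\ 0;\ \dots;\ 0;\ w_iI\,].\end{aligned}$$
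Both have $2h$ orthonormal columns. With $b=2^{-i-1}$ and $a=1-2b$,
$$U_1^{\rm T}U_2=\begin{pmatrix}aI&b\,U_{\mathcal S_i}^{\rm T}U_{\mathcal T}\\0&aI\end{pmatrix}.$$
Its largest and smallest singular values are $\sqrt{a^2+b^2z^2/4}\pm bz/2$, where $z$ refers to the pair $(\mathcal S_i,\mathcal T)$.

Each of these is monotone in $z\in[0,1]$, with derivative between $3b/8$ and $5b/8$ in absolute value. So each extreme angle $\theta$ satisfies $b\le1-\cos\theta\le3b$, and in particular $\theta\ge\sqrt{2b}\ge\sqrt\tau\ge\tau$. Since $\theta\sin\theta\le2(1-\cos\theta)$,
$$\Big|\frac{d\log\theta}{dz}\Big|\ge\frac1{16}.\tag{8}$$

Next, pad both subspaces to dimension $d$ in new coordinates. If $k\le d-2h+1$, add $k-1$ common directions. Otherwise $k\ge2h$, and we add $k-2h$ common directions. All remaining added directions are mutually orthogonal. Then $\theta_k$ is one of the two extreme angles above.

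The scheme estimates $\log\theta_k$ within $2\varepsilon$. By (8), the cases $z\le\rho_0/4$ and $z\ge\rho_0/2$ give values of $\log\theta_k$ that differ by at least $75\varepsilon/16>4\varepsilon$. Thresholding the output gives the test.

Let $M$ be the message and $\Omega$ the shared randomness. The first subspace does not depend on $i$. The second can be built from $\mathcal T$ and $V_i=(M,\Omega,A_1,\dots,A_{i-1})$. The chain rule gives $\sum_iI(V_i;A_i)\le m$, so some $i$ has the required property. ∎

### 5.2 The Bound $m/J\ge cd^2/\varepsilon^2$

Let $\Lambda$ be a large universal constant and $n=\lfloor\Lambda h/\rho_0^2\rfloor$. Assume that $h$ exceeds a sufficiently large constant. Let $P$ project onto $\mathcal S$, generate $B$ by (1) with $\rho\in\{0,\rho_0\}$, and let $\mathcal T$ be its column space.

If $\rho=0$, then with probability at least $0.99$,
$$z\le\|U_{\mathcal S}^{\rm T}B\|/\sigma_{\min}(B)\le C\sqrt{h/n}\le\rho_0/4.$$
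If $\rho=\rho_0$, then $z\ge\langle x,y\rangle/(\|x\|\|y\|)\ge\rho_0/2$ with probability at least $0.99$. By Lemma 5, the two laws of $(V,B)$ have total variation distance at least $0.4$.

Let $F_V$ be the density of $P$ given $V$. Then $\mathbb E\log F_V(P)\le m/J$, and the negative part of $\log F_V(P)$ has mean at most $1$. Setting $b_0=10(m/J+1)$, Markov's inequality gives
$$\mathbb P\big(F_V(P)>e^{b_0}\big)\le0.1.$$

Remove the mass of $F_V$ on this event and redistribute it according to $\sigma$. This changes the joint law by at most $0.1$ in total variation. The new densities are at most $e^{b_0}+1\le e^{\mu nh}$, where $\mu=(b_0+n)/(nh)$.

If $\mu$ is below the threshold in Proposition 1, the case $p=0$ gives $0.4\le0.1+C\sqrt\mu$. So $\mu\ge c$ in either case. As $h$ is large, this implies $m/J\ge cnh\ge cd^2/\varepsilon^2$.

### 5.3 The Bound $m/J\ge cd\log(1/\delta)/\varepsilon^2$

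Now take $n=\lceil\Lambda(h+\log(1/\delta))/\rho_0^2\rceil$ in Lemma 5. The columns of $A$ are independent, so some column $a$ satisfies $I(V;a)\le m/(Jh)$. Let $y=\rho a+\sqrt{1-\rho^2}\,g_1$, and let $\mathcal T$ be spanned by $y,g_2,\dots,g_h$.

For large $\Lambda$, the two estimates on $z$ from Section 5.2 each fail with probability at most $\delta/4$. The test therefore distinguishes $\rho=0$ from $\rho=\rho_0$ with both error probabilities at most $5\delta/4\le5/16$.

The law of $(V,y)$ at $\rho=0$ is the product of its marginals at $\rho=\rho_0$. Data processing and Lemma 2(2) give
$$c\log(1/\delta)\le I(V;y)\le\rho_0^2\,\frac{m}{Jh}.$$
This is the claimed bound. It also covers the bounded values of $h$ excluded in Section 5.2. Both choices of $n$ are $O(n_*)$, and the two bounds together prove Theorem 1(a). ∎

## 6 The Proof of Theorem 2(a)

Constants in this section may depend on $\varphi,p,\varepsilon$.

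### 6.1 Two Distributions of Canonical Angles

By the Hahn–Banach theorem, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ whose moments agree through degree $p-1$ and which satisfy
$$\int\varphi\,d(\nu_1-\nu_0)=2E_{p-1}(\varphi)>2\varepsilon.$$
Push both forward under $x\mapsto(1-\eta)x$. Their moments still agree, and for a small constant $\eta>0$,
$$(1-\eta)\int\varphi\,d(\nu_1-\nu_0)>2\varepsilon+2\eta.\tag{9}$$

Set $h=\lceil\eta d\rceil$, $r=d-h+1$ and $n=Kh$, where $K$ is a large constant integer. We work in $\mathbb R^n\subset\mathbb R^N$. Under hypothesis $b\in\{0,1\}$, generate independent pairs $(x_i,y_i)$ as follows.

- For $i\le r$, let $x_i$ be rotation invariant with $\|x_i\|^2\sim K\chi_h^2$. Independently draw $\rho_i^2\sim\nu_b$ and $g_i\sim\gamma$, and set $y_i=\rho_ix_i+\sqrt{1-\rho_i^2}\,g_i$.
- For $r<i\le d$, let $x_i$ and $y_i=g_i$ be independent standard Gaussians, and put $\rho_i=0$.

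Let $\mathcal X_1$ be the span of the $x_i$, and $\mathcal X_2$ the span of the $y_i$.

We can write $x_i=\xi_ia_i$, where the $a_i$ are independent standard Gaussians and $\max_i|\xi_i-1|\to0$ in probability as $d\to\infty$. Apply the Gaussian singular value bound to $[a_1,\dots,a_d,g_1,\dots,g_d]$. With probability $1-o(1)$, the Gram matrix of the $x_i$ and $y_i$, divided by $n$, is within $O((\eta K)^{-1/2})$ in operator norm of
$$\begin{pmatrix}I&D\\D&I\end{pmatrix},\qquad D=\operatorname{diag}(\rho_i).$$
The implied constant is universal. By Weyl's inequality, the numbers $\cos\theta_k$ are within $O((\eta K)^{-1/2})$ of the sorted $\rho_i$.

For large $K$, uniform continuity and the law of large numbers now give
$$\Big|\Psi_\varphi-(1-\eta)\int\varphi\,d\nu_b-\eta\varphi(0)\Big|\le\eta$$
with probability $1-o(1)$. By (9), thresholding the scheme's output gives a test whose acceptance probabilities under the two hypotheses differ by at least $1/3$.

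### 6.2 Changing One Angle at a Time

Change the laws of $\rho_1^2,\dots,\rho_r^2$ from $\nu_0$ to $\nu_1$ one by one. At some index $i$, the acceptance probability changes by at least $1/(3d)$.

By averaging, we can fix all randomness of the scheme and all pairs with $j\le r$, $j\ne i$, while retaining this difference. Let $\mathrm{acc}(\rho^2)$ be the resulting acceptance probability given $\rho_i=\rho$. Then
$$\Big|\int\mathrm{acc}\,d(\nu_1-\nu_0)\Big|\ge\frac1{3d}.\tag{10}$$

The message is now a function of $\mathcal S=\operatorname{span}(x_i,x_{r+1},\dots,x_d)$. The decision is a function of the message and $\mathcal T=\operatorname{span}(y_i,y_{r+1},\dots,y_d)$. By rotation invariance, $\mathcal S$ is a uniform $h$-dimensional subspace, and given its projection $P$, the vector $x_i$ has law $\mathcal N(0,KP)$. This is exactly model (1).

Let $\pi_M$ be the probability of message $M$, and $\chi_M(B)\in\{0,1\}$ the corresponding decision. Given $M$, the density of $P$ is at most $1/\pi_M$. We have
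$$\mathrm{acc}(\rho^2)=\sum_M\pi_M\int\chi_M\,\mathcal Rf_{\rho,M}\,d\gamma.$$

Discard the messages with $\pi_M<2^{-m}e^{-n}$, whose total probability is at most $e^{-n}$. Put $\mu=(m+n)/(nh)$ and $\Lambda=\max\{K,1/\eta\}$. If $\mu$ exceeds the threshold in Proposition 1, then $m\ge cd^2$ and we are done.

Otherwise, the proposition shows that $\mathrm{acc}$ is within $C\mu^{p/2}$ of a polynomial of degree $p-1$, uniformly on $[0,1-\eta]$. That polynomial has equal integrals under $\nu_0$ and $\nu_1$. So (10) gives $1/(3d)\le C\mu^{p/2}$, or
$$m+n\ge cd^{2-2/p}.$$
Since $n=O(d)$, this proves the theorem for $p\ge3$.

### 6.3 The Case $p=2$

Suppose $m\le d$, so that $\mu=O(1/d)$. Apply Proposition 1 with degree $2$. The approximation error is $O(d^{-3/2})$, and the coefficient of $\rho^4$ is
$$\beta=\sum_M\pi_M\int\chi_M\,\mathcal Rq_{2,M}\,d\gamma,$$
summed over the retained messages.

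Let $\bar q_2$ be the polynomial $q_2$ for $F\equiv1$. It is radial and has mean zero, so $\mathcal R\bar q_2$ is a mean-zero function of $B^{\rm T}B$. Under $\gamma$, this matrix is independent of the column space of $B$, and hence of $\chi_M$. We may therefore replace $q_{2,M}$ by $q_{2,M}-\bar q_2$.

Let $H$ have unit norm in the Hermite space of degree $4$. By Wick's formula,
$$\mathbb E[H(x)\mid P]=\frac3{\sqrt{24}}\langle Q,W\otimes W\rangle$$
for a symmetric tensor $Q$ of unit Frobenius norm. By Lemma 1(3) and Jensen's inequality, conditioning on $M$ changes the mean of this quantity by at most $C\log(2/\pi_M)/n$. Taking the supremum over $H$ gives the same bound for $\|q_{2,M}-\bar q_2\|_2$.

Now (2) and $\sum_M\pi_M\log(1/\pi_M)\le m$ give $|\beta|\le C(m+1)/d^2$. Since the first moments of $\nu_0$ and $\nu_1$ agree, (10) yields
$$\frac1{3d}\le\frac{C(m+1)}{d^2}+O(d^{-3/2}).$$
Thus $m\ge cd$. ∎

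## 7 Applications

### 7.1 Subspace Distances

The eight distances in Table 1 of Jiao, Li and Gu (2019) fall into three classes.

**Corollary 1.** Fix a sufficiently small $\varepsilon>0$. For large $d$ and $N\ge C_\varepsilon d$, the optimal number of bits needed to $(\varepsilon,1/4,1/2)$-estimate each distance is as follows.

| Distance | Definition | Bits |
|---|---|---|
| Projection F-norm | $(\sum\sin^2\theta_k)^{1/2}$ | $O_\varepsilon(\log d)$ |
| Binet–Cauchy | $(1-\prod\cos^2\theta_k)^{1/2}$ | $O_\varepsilon(\log d)$ |
| Fubini–Study | $\arccos\prod\cos\theta_k$ | $O_\varepsilon(\log d)$ |
| Grassmann (geodesic) | $(\sum\theta_k^2)^{1/2}$ | $d^{2-\Theta(\varepsilon)}$ |
| Procrustes | $(\sum(2-2\cos\theta_k))^{1/2}$ | $d^{2-\Theta(\varepsilon)}$ |
| Asimov | $\theta_d$ | $\Theta(d^2/\varepsilon^2)$ |
| Spectral | $2\sin(\theta_d/2)$ | $\Theta(d^2/\varepsilon^2)$ |
| Projection | $\sin\theta_d$ | $\Theta(d^2/\varepsilon^2)$ |

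*Proof.* The first class is standard. Its first two distances are $\|P_1-P_2\|_F/\sqrt2$ and $\|\omega_1\omega_1^{\rm T}-\omega_2\omega_2^{\rm T}\|_F/\sqrt2$, where $\omega_i$ is a unit Plücker vector of $\mathcal X_i$. Apply a Johnson–Lindenstrauss map and round. The third distance is the arcsine of the second, so accuracy $c\varepsilon^2$ for the second suffices.

The third class follows from Theorem 1 with $k=d$. For $\tau=1/2$, the instances in Lemma 5 have $\cos\theta_d\in[1/4,3/4]$. In this range, relative errors in the three distances are comparable.

For the second class, substitute $\phi=2\theta$. Polynomials of degree $p$ in $\cos^2\theta$ become cosine polynomials of degree $p$ in $\phi$. The summands become $G(\phi)=\phi^2/4$ and $G(\phi)=2-2\cos(\phi/2)$ on $[-\pi,\pi]$. Their cosine coefficients for $j\ge1$ are
$$\frac{(-1)^j}{j^2}\qquad\text{and}\qquad\frac{8(-1)^j}{\pi(4j^2-1)}.$$
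The de la Vallée Poussin operator $\mathcal V_p$ has norm at most $3$. Its multipliers lie in $[0,1]$, equal $1$ for $j\le p$, and vanish for $j\ge2p$. Hence
$$4E_p\ge G(\pi)-\mathcal V_pG(\pi)\ge c/p.$$
Relative error $\varepsilon$ in the distance gives additive error $O(\varepsilon)$ in $\Psi_\varphi$. Theorem 2(a) therefore applies with $p$ of order $1/\varepsilon$.

Conversely, each summand divided by $\sin^2\theta$ is at least $1$ and is Lipschitz on $[0,\pi/2]$. By Jackson's theorem, it is within $\varepsilon/4$ of a polynomial in $\sin^2\theta$ of degree $O(1/\varepsilon)$. Lemma 6 in Appendix B, with $\eta$ sufficiently small, gives the upper bound. ∎

### 7.2 Sketching Matrix Norms

**Corollary 2.** Fix $\alpha\ge1$. Suppose the encoder holds an $N\times N$ matrix $A$, the decoder holds $B$, and the Schatten $\alpha$-norm of $A-B$ must be estimated within $1\pm\varepsilon$ with probability $3/4$.

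1. If $\alpha$ is not an even integer, then for every $\eta>0$ there is $\varepsilon>0$ for which $\Omega(N^{2-\eta})$ bits are necessary. For the trace norm, the bound is $N^{2-O(\varepsilon)}$.
2. If $\alpha\ge4$ is even, then $\Omega(N^{2-4/\alpha})$ bits are necessary for sufficiently small constant $\varepsilon$.

These bounds hold for entries of $O(\log N)$ bits. They therefore also apply to one-pass streaming algorithms in which each entry is updated only twice.

*Proof.* Take $A=P_1$ and $B=P_2$, with $d=\lfloor N/C\rfloor$. The $\alpha$-th power of the norm is $2d\,\Psi_\varphi$, where $\varphi(x)=(1-x)^{\alpha/2}$. If $\alpha$ is not even, then $E_p(\varphi)>0$ for all $p$. If it is even, then $E_{\alpha/2-1}(\varphi)>0$. For $\alpha=1$, reflecting the Procrustes estimate gives $E_p(\varphi)\ge c/p$. Apply Theorem 2(a).

Rounding entries to multiples of $N^{-3}$ changes the normalized statistic by $o(1)$. A streaming algorithm gives a one-way scheme by sending its memory after reading $A$. ∎

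## 8 Conclusion

For individual canonical angles, quantized random projection is optimal up to constants among all one-way compression schemes. For averages over the angles, polynomial approximation determines the exponent of the cost. In particular, the geodesic distance requires a nearly quadratic description at high accuracy.

Theorem 2 leaves a factor $\log d$ between its bounds and does not settle the boundary values $\varepsilon=E_p(\varphi)$. The tradeoff between bits and rounds of interaction is also outside its scope.

## Appendix A: Proof of Theorem 1(b)

By CAP, we may replace the subspaces by their images in $\mathbb R^n$, where $n=\lceil Cn_*\rceil$. If $n\ge N$, we use an isometric inclusion instead. Let $U_1,U_2$ be orthonormal bases of the images, $\psi_k$ their canonical angles, and $\Pi$ the projection onto their sum.

**Encoding.** Round each entry of $U_i$, independently and without bias, to a neighboring point of $(\tau/\sqrt n)\mathbb Z$. Call the result $\tilde U_i=U_i+\Xi_i$. Since $\|\tilde U_i\|_F\le2\sqrt d$, a volume bound leaves at most $(C/\tau)^{nd}$ possible results.

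For fixed unit vectors $a,b$, Hoeffding's inequality gives $\mathbb P(|a^{\rm T}\Xi_ib|>t)\le2e^{-2nt^2/\tau^2}$. Union bounds over $1/4$-nets show that, with probability $1-\delta/2$,
$$\|\Xi_i\|\le C\tau,\qquad\|\Pi\Xi_i\|\le\varepsilon\tau,\qquad\|\Xi_1^{\rm T}\Xi_2\|\le C\varepsilon\tau^2.$$
For the last estimate, condition on $\Xi_1$.

On this event, $H_i=(U_i^{\rm T}\tilde U_i)^{-1}$ is within $2\varepsilon\tau$ of $I$. The encoder sends $\tilde U_i$ and an approximation $\hat H_i$ of $H_i$ with operator norm error $\varepsilon\tau^2$. The latter takes $O(d^2\log(1/\tau))$ bits.

**Decoding.** The decoder computes $\hat Z=(\tilde U_1\hat H_1)^{\rm T}\tilde U_2\hat H_2$. We have $\tilde U_iH_i=U_i+D_i$, where $D_i=(I-U_iU_i^{\rm T})\Xi_iH_i$. The preceding estimates give
$$U_i^{\rm T}D_i=0,\qquad\|\Pi D_i\|\le C\varepsilon\tau,\qquad\|D_1^{\rm T}D_2\|\le C\varepsilon\tau^2.$$

For a unit vector $(a,b)\in\mathbb R^{2d}$, put $w=U_1a-U_2b$. Then
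$$|a^{\rm T}(\hat Z-U_1^{\rm T}U_2)b|\le|w^{\rm T}D_2b|+|w^{\rm T}D_1a|+C\varepsilon\tau^2\le C\varepsilon(\|w\|^2+\tau^2).$$
The smallest $d$ eigenvalues of the quadratic form $\|w\|^2=\|a\|^2+\|b\|^2-2a^{\rm T}U_1^{\rm T}U_2b$ are $1-\cos\psi_k$. The min–max principle therefore gives
$$|\sigma_k(\hat Z)-\cos\psi_k|\le C\varepsilon(1-\cos\psi_k+\tau^2).$$
If $\theta_k\ge\tau$, this determines $1-\cos\psi_k$, and hence $\theta_k$, to relative error $O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

## Appendix B: Proof of Theorem 2(b)

**Lemma 6.** Fix $p\ge1$ and $\eta>0$. There is a sketch of $O_{p,\eta}(d^{2-2/p}\log d)$ bits that, with probability $3/4$, estimates all sums $\sum_k\sin^{2j}\theta_k$, $1\le j\le p$, within $\eta(1+\sum_k\sin^2\theta_k)$.

*Proof.* Put $\Delta=P_1-P_2$ and $s=\|\Delta\|_F^2\le2d$. For each $j$, take shared independent $t\times N$ matrices $G_1,\dots,G_{2j}$ with $\mathcal N(0,1/t)$ entries, and set $G_{2j+1}=G_1$. Encoder $i$ sends the matrices $G_lP_iG_{l+1}^{\rm T}$. The decoder computes
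$$X=\operatorname{tr}\prod_{l=1}^{2j}G_l\Delta G_{l+1}^{\rm T},\qquad\mathbb EX=\operatorname{tr}\Delta^{2j}=2\sum_k\sin^{2j}\theta_k.$$

For $S=G_l^{\rm T}G_l$,
$$\mathbb ES_{ab}S_{a'b'}=\delta_{ab}\delta_{a'b'}+(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})/t.$$
Thus $\operatorname{Var}X$ is a sum of fewer than $3^{2j}$ terms. A term that uses a factor $1/t$ at $r\ge1$ positions cuts each of the two trace cycles into $r$ arcs. It joins arcs only to arcs of the other cycle. The term is therefore $t^{-r}$ times a product of at most $r$ traces of powers of $\Delta$, with each power at least $2$ and the powers summing to $4j$.

Since $\|\Delta\|\le1$, such a term is at most $s^2t^{-r}(2d)^{\max\{r-2,0\}}$ in absolute value. For $t=\lceil C_1d^{1-1/p}\rceil$ with $C_1\ge2$, and $r\le2p$, this is at most $2s^2/C_1$. Choose $C_1$ large and apply Chebyshev's inequality.

Each transmitted matrix has expected squared Frobenius norm $d$. With high constant probability, keeping $O_{p,\eta}(\log d)$ bits per entry therefore changes $X$ by at most $\eta$. ∎

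To prove Theorem 2(b), write a best polynomial approximation of $\varphi$ in powers of $1-x$. Apply Lemma 6 with $\eta$ small enough that the estimation error in the average is below $\varepsilon-E_p(\varphi)$. ∎
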